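\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rsa}{\rightsquigarrow}

\title{\bf Weak Convergence of Randomized Incomplete Infinite Degree U-Processes by Second Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Subsampled forests that predict a quantile process are randomized incomplete infinite degree U-processes (IDUPs), for which Zhou and Peng (2024) stated a functional central limit theorem. We give a short derivation that needs no Hoeffding decomposition and no earlier result on U-processes. The remainder after the linear term is written as a sum of second differences, and one chaining inequality then controls this remainder, the linear term and the error from growing finitely many trees. We also show that the theorem is false as printed, even for bounded kernels, so what we prove is a corrected version. For a growing number of trees, we determine exactly when the asserted finite-dimensional limit holds. The functional limit follows once the usual empirical process conditions are placed on the standardized kernels. For bounded kernels with nonvanishing variance, we give conditions for it that are necessary and sufficient.
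\end{abstract}

\section{Introduction}

A forest that predicts an entire curve, such as the quantile function of a survival time, calls for limit theory that is uniform along the curve. When trees are grown on randomly selected subsamples, the forest is an incomplete U-statistic whose degree grows with the sample size. \citet{Mentch2016} and \citet{Peng2022} used this representation for real-valued predictions. \citet{ZP} carried it over to processes in their study of the Global Censored Quantile Random Forest (GCQRF). Their main result, Theorem 2, asserts that the standardized forest converges weakly to a sum of two Gaussian processes, one due to the training sample and one due to the finite number of trees.

The principal obstacle to such a result is to show that a U-process of growing degree $s$ is uniformly close to its linear term. The treatments known to us expand the remainder into Hoeffding components of orders $2,\dots,s$, bound each with constants explicit in the order, and sum the series. This is the route of \citet{Heilig2001}, which Zhou and Peng extend to randomized kernels, and of \citet{Song2019}. More recently, \citet{Ritzwoller} and \citet{Minsker2026} obtained sharper bounds along the same route, for vector-valued kernels with exponential tails and for bounded Euclidean classes respectively. These arguments require symmetrization and moment inequalities for Rademacher chaos of every order.

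In this paper we stop at order two. The remainder is exactly a sum of $\binom s2$ second differences of the kernel. With the other arguments frozen, each is a degenerate statistic in two variables and has size $1/n$. The total is $O(s^2/n)$, which is negligible under precisely the subsampling rate assumed by Zhou and Peng. This step uses the entropy of the original kernel only. The two schemes for selecting subsamples are then handled by a single argument.

However, the theorem cannot be proved as printed, because it is false. Its entropy assumption concerns the kernel before standardization, whereas the conclusion divides by standard deviations that may vanish. It also omits a Lindeberg condition, uniformity of one covariance limit, and the requirement that the number of trees diverge. We give a counterexample for each point. Our corrected theorem keeps the subsampling rate, the normalization, both selection schemes and the limit. The supplement of \citet{ZP} was not available to us, so comments on their proof rest on its description in their main text.

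Several ingredients are borrowed. Difference operators for symmetric statistics appear in \citet{vanZwet1984} and \citet{Bentkus1997}. Averaging over disjoint blocks is due to \citet{Hoeffding1963}, and our decoupling step is a two-argument variant of Lemma 2.3 in \citet{Ritzwoller}. Symmetrization and chaining for degenerate U-processes go back to \citet{Nolan1987} and \citet{Sherman1994}. The equicontinuity argument is the standard one for classes changing with $n$ \citep{Pollard1990}. Conditioning on the data to separate the two Gaussian components follows \citet{Janson1984} and \citet{Chen2019}. Our contributions are the reduction of a growing degree to degree two and the correction of the statement.

Section \ref{sec:prelim} sets up the notation and the decomposition, and Section \ref{sec:theory} states the limit theorems. The counterexamples are in Section \ref{sec:counter}, followed by closing remarks in Section \ref{sec:disc}. Complete proofs are in the supplement material attached at the end.

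\section{Preliminaries}\label{sec:prelim}

\subsection{Subsampled Forests as Randomized Incomplete IDUPs}

Let $Z_1,\dots,Z_n$ be i.i.d., $s=s_n\ge2$ and $B=\binom ns$. For $\tau\in I=[\tau_L,\tau_U]$, let $h_\tau(z_1,\dots,z_s,\omega)$ be a kernel symmetric in $z_1,\dots,z_s$. In the GCQRF it is the $\tau$-th quantile predicted by a tree with randomization $\omega$. To each $\beta=\{\beta_1<\dots<\beta_s\}\subset\{1,\dots,n\}$ attach
\[
W_\beta=(Z_{\beta_1},\dots,Z_{\beta_s},\omega_\beta),
\]
and let $P$ be the common law of these vectors. A function of one observation is regarded as a function of the first coordinate. Dependence on $n$ is mostly suppressed.

Subsample $\beta$ is used $M_\beta$ times. In the \emph{multinomial scheme}, $M_\beta$ counts the occurrences of $\beta$ in $m$ independent uniform draws. In the \emph{Bernoulli scheme}, the $M_\beta$ are i.i.d.\ Bernoulli$(m/B)$. Thus $m$ stands for both $m_n$ and $N$ of \citet{ZP}. Put
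\[
\UU\phi=\frac1B\sum_\beta\phi(W_\beta),\qquad \QQ\phi=\frac1m\sum_\beta M_\beta\,\phi(W_\beta).
\]
The randomized complete IDUP is $\tau\mapsto\UU h_\tau$. Under either scheme, the randomized incomplete IDUP is $\tau\mapsto\QQ h_\tau/\QQ1$, taken to be zero if no subsample is selected.

Write $\theta_\tau=Ph_\tau$ and $h^{(1)}_\tau(z)=\E h_\tau(z,Z_2,\dots,Z_s,\omega)-\theta_\tau$. The two scales and the two standardized kernels are
\[
r_1^2=\sup_\tau P(h_\tau^{(1)})^2,\qquad r_h^2=\sup_\tau P(h_\tau-\theta_\tau)^2,\qquad
g_\tau=\frac{h_\tau^{(1)}}{r_1},\qquad f_\tau=\frac{h_\tau-\theta_\tau}{r_h},
\]
and the standardized linear term is
\[
L_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n g_\tau(Z_i).
\]

We write $\|\cdot\|$ for the supremum over $\tau$, $\|\cdot\|_\Phi$ for the supremum over a class $\Phi$, and $\|F\|_2=(PF^2)^{1/2}$. The arrow $\rsa$ means weak convergence in $\ell^\infty(I)$ to a tight limit. Like \citet{ZP}, we take suprema to be measurable, which is automatic when they reduce to countable ones.

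\subsection{A Second Difference Decomposition}

Let $\bar h$ be $h$ with $\omega$ integrated out. Let $P_a$ integrate out the $a$-th argument, and set $D_a=\mathrm{Id}-P_a$. These operators commute. Expand $\mathrm{Id}=\prod_{c\le s}(P_c+D_c)$, and group the terms containing at least two factors $D$ by the first two positions $a<b$ at which such a factor occurs. Within a group, the factors beyond position $b$ sum back to the identity. Hence
\begin{equation}\label{eq:decomp}
\bar h(z_1,\dots,z_s)-\theta-\sum_{a=1}^s h^{(1)}(z_a)=\sum_{a<b}h_{ab}(z_a,z_b,z_{b+1},\dots,z_s),
\end{equation}
where
\[
h_{ab}=D_aD_b\prod_{c<b,\ c\ne a}P_c\,\bar h .
\]
The terms $h_{ab}$ need not be completely degenerate. They are degenerate in $z_a$ and in $z_b$, and that is all we use.

\section{Theoretical Studies}\label{sec:theory}

Assumptions \ref{as:rand}--\ref{as:tree} below all follow from the setting and hypotheses of Theorem 2 in \citet{ZP}. Every further condition is displayed in the statement that uses it.

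\subsection{Asymptotics of Randomized Complete IDUPs}

\begin{assumption}[Randomness]\label{as:rand}
The $\omega_\beta$ are i.i.d., and the three collections $(Z_i)$, $(\omega_\beta)$ and $(M_\beta)$ are independent.
\end{assumption}

\begin{definition}[Euclidean Class]
A class with envelope $F$ is Euclidean $(A,V)$ for $F$ if, for every $\epsilon\in(0,1]$ and every finite measure $Q$ with $0<QF^2<\infty$, at most $A\epsilon^{-V}$ closed $L^2(Q)$-balls of radius $\epsilon(QF^2)^{1/2}$ cover it. The centers need not belong to the class.
\end{definition}

\begin{assumption}[Kernel and Subsampling Rate]\label{as:euc}
The class $\{h_\tau\}$ is Euclidean $(A,V)$ for an envelope $H$, where $A,V$ are free of $n$ and $PH^2=O(1)$. Moreover, $s=o(\sqrt n\,r_1)$.
\end{assumption}

This combines their Assumptions 2 and 6 with their envelope condition. Since $r_1\le r_h\le\|H\|_2$, it implies $s=o(\sqrt n)$ and $nr_1^2\to\infty$. The next condition follows from their Assumptions 3 and 4, which concern variances and correlations separately.

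\begin{assumption}\label{as:cov}
$Pg_\tau g_{\tau'}\to\sigma_1(\tau,\tau')$ uniformly in $\tau,\tau'$.
\end{assumption}

Let $\GG_1$ be a mean-zero Gaussian process with covariance $\sigma_1$. For the convergence of $L_n$, Zhou and Peng appeal to the theory of classes changing with $n$. That theory needs conditions such as the following \citep[compare][Theorem 10.6]{Pollard1990}, and it needs them for the standardized class.

\begin{definition}[Regular Class]
A sequence of mean-zero classes $\{\phi_\tau\}$ is regular at level $\kappa=\kappa_n$ if
\begin{enumerate}[label=(R\arabic*),nosep]
\item it is Euclidean, with constants free of $n$, for an envelope $F$ with $PF^2=O(1)$;
\item $PF^2\ind\{F>\epsilon\sqrt\kappa\}\to0$ for every $\epsilon>0$;
\item $P\phi_\tau\phi_{\tau'}$ converges uniformly in $\tau,\tau'$.
\end{enumerate}
\end{definition}

\begin{theorem}[Randomized Complete IDUPs]\label{thm:complete}
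Let Assumptions \ref{as:rand}--\ref{as:cov} hold.
\begin{enumerate}[(a)]
\item For $2\le s\le n/2$, with $C$ depending only on $A$ and $V$,
\begin{equation}\label{eq:lin}
\E\Big\|\UU h-\theta-\frac{sr_1}{\sqrt n}L_n\Big\|\le C\|H\|_2\,\frac{s^2}{n}.
\end{equation}
Consequently, $\sqrt n(\UU h-\theta)/(sr_1)\rsa\GG_1$ if and only if $L_n\rsa\GG_1$.
\item If $g$ is regular at level $n$, both convergences hold, and the paths of $\GG_1$ are uniformly continuous in its $L^2$ semimetric.
\end{enumerate}
\end{theorem}

Part (a) shows what is missing from Theorem 1 of \citet{ZP}. Their assumptions dispose of everything specific to U-processes, but they do not ensure that the i.i.d.\ sum $L_n$ converges.

\subsection{Asymptotics of Randomized Incomplete IDUPs}

Using finitely many trees brings in a second variance component. Define
\[
v_n^2=\frac{s^2r_1^2}{n}+\frac{r_h^2}{m},\qquad \alpha_n=\frac{s^2r_1^2}{nv_n^2},\qquad
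X_n=\frac{\QQ h/\QQ1-\theta}{v_n}.
\]

\begin{assumption}\label{as:tree}
$\alpha_n\to\alpha$, $\ Pf_\tau f_{\tau'}\to\sigma_h(\tau,\tau')$ for each $\tau,\tau'$, and $\sup_\tau Pf_\tau^4=O(1)$.
\end{assumption}

The two limits are those defining $\alpha$ and $\sigma_h^\omega$ in \citet{ZP}, and the moment bound follows from the case $k=2$ of their Assumption 8. Let $\GG_h$ be a mean-zero Gaussian process with covariance $\sigma_h$, independent of $\GG_1$, and set
\[
\GG=\sqrt\alpha\,\GG_1+\sqrt{1-\alpha}\,\GG_h .
\]
Their main theorem asserts that $X_n\rsa\GG$ under both schemes.

\begin{theorem}[Randomized Incomplete IDUPs]\label{thm:incomplete}
Let Assumptions \ref{as:rand}--\ref{as:tree} hold and let $m\to\infty$. Under either scheme, the following are true.
\begin{enumerate}[(a)]
\item The finite-dimensional marginals of $X_n$ converge to those of $\GG$ if and only if $\alpha=0$ or
\begin{equation}\label{eq:lindeberg}
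Pg_\tau^2\ind\{|g_\tau|>\epsilon\sqrt n\}\to0\quad\text{for all }\tau\in I,\ \epsilon>0.
\end{equation}
\item Suppose that $f$ is regular at level $\min(m,n/s)$, or that $ms^2r_1^2/n\to\infty$. Then
\[
X_n\rsa\GG\quad\text{if and only if}\quad\sqrt{\alpha_n}\,L_n\rsa\sqrt\alpha\,\GG_1 .
\]
In particular, $X_n\rsa\GG$ if, in addition, $g$ is regular at level $n$.
\end{enumerate}
\end{theorem}

Part (a) needs no regularity. If the kernels are bounded by a constant, then $|g_\tau|=O(1/r_1)=o(\sqrt n)$ and \eqref{eq:lindeberg} is automatic. For such kernels the functional statement can also be settled exactly, provided the variance of a single tree does not vanish.

\begin{corollary}[Bounded Kernels]\label{cor:bounded}
Let Assumptions \ref{as:rand}--\ref{as:tree} hold with $m\to\infty$, $H\le K$ for a constant $K$, and $\liminf r_h>0$. Then $X_n\rsa\GG$ if and only if
\begin{enumerate}[(i),nosep]
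\item $\sqrt{\alpha_n}\,L_n\rsa\sqrt\alpha\,\GG_1$, and
\item $\alpha=1$, or the convergence to $\sigma_h$ is uniform.
\end{enumerate}
If the convergence to $\sigma_h$ is uniform and $\liminf sr_1^2>0$, then (i) holds automatically.
\end{corollary}

In this setting, therefore, no weaker correction is possible. The last sentence gives a regime in which nothing need be assumed about the entropy of the projected kernel.

\section{Counterexamples}\label{sec:counter}

Each kernel below has bounded paths and satisfies Assumptions \ref{as:rand}--\ref{as:tree}, for any $m$ along which $\alpha_n$ converges. In addition, $Pg_\tau^2$ and $Pf_\tau^2$ converge uniformly to limits bounded away from zero, $P\sup_\tau g_\tau^2$ has a finite limit, and $\sup_\tau Pf_\tau^6=O(1)$. Together these properties imply all eight assumptions of \citet{ZP} and their envelope condition.

Let $Z=(Z^0,Z^1,\dots)$ and $\omega=(\omega^0,\omega^1,\dots)$ be sequences of independent uniform signs. Let $t_0,t_1,\dots$ be distinct points of $I$, and take $s=\lfloor n^{1/13}\rfloor$ with $n$ large.

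\begin{example}[Entropy at the wrong scale]
Put $a_k=\{\log(k+2)\}^{-1/4}$ and
\[
h_{t_k}=s^{-2}\sum_{i\le s}(z_i^0+a_kz_i^k)\quad(1\le k\le s),\qquad h_\tau=s^{-2}\sum_{i\le s}z_i^0\quad\text{for all other }\tau .
\]
The class has $s+1$ members, all within uniform distance $1/s$ of $h_{t_0}$. It is therefore Euclidean $(2,1)$ for $H=1$. Also $r_1^2=(1+a_1^2)s^{-4}$, so $s=o(\sqrt n\,r_1)$. The quantity $P\sup_\tau g_\tau^2$ is nondecreasing in $s$ and at most $4$, and Khintchine's inequality bounds $Pf_\tau^6$.

The classes $g$ and $f$ have the same covariance. It is uniformly within $a_{s+1}^2$ of the covariance of
\[
\GG(t_k)=\frac{\gamma_0+a_k\gamma_k}{(1+a_1^2)^{1/2}}\quad(k\ge1),\qquad
\GG(\tau)=\frac{\gamma_0}{(1+a_1^2)^{1/2}}\quad\text{otherwise},
\]
where the $\gamma_k$ are independent standard normals. For every $x$ we have $\sum_k\Pr(a_k|\gamma_k|>x)=\infty$, so $\GG$ is almost surely unbounded by the Borel--Cantelli lemma. No random element of $\ell^\infty(I)$ has these marginals. Theorems 1 and 2 of \citet{ZP} thus both fail, the latter for every $\alpha$ and both schemes. Adding $\omega^0$ to the kernel gives $H=2$ and $r_h\to1$ without changing $g$, and the failure persists for every $\alpha>0$.
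\end{example}

\begin{example}[No Lindeberg condition]
Let $u(z)=s^2z^0$ on an event of probability $s^{-13}$ determined by $(z^1,z^2,\dots)$, and let $u(z)=0$ elsewhere. For all $\tau$ take $h_\tau=\omega^0+\sum_{i\le s}u(z_i)$, with $H=|h_\tau|$. Then $r_1^2=s^{-9}$, $\sqrt n\,r_1\sim s^2$ and $PH^2=1+s^{-8}$. The sixth moment of the sum is at most
\[
sPu^6+15s^2\,Pu^4\,Pu^2+15s^3(Pu^2)^3=O(1).
\]
Yet $\Pr(L_n=0)\ge(1-s^{-13})^n\to e^{-1}$. So $L_n$ is not asymptotically normal and \eqref{eq:lindeberg} fails. By Theorem \ref{thm:incomplete}(a), the asserted marginal convergence fails when $\alpha>0$.
\end{example}

\begin{example}[The finite forest term]
Start from $h_\tau=\omega^0+s^{-1}\sum_{i\le s}z_i^0$. With $m=1$ in the multinomial scheme, $X_n(\tau)$ converges in law to a random sign, so $m\to\infty$ cannot be dropped.

Now take $m=s$. In both modifications below, $g_\tau=z^0$, $r_1=1/s$, $r_h\to1$, $\alpha=0$ and $\sigma_h\equiv1$, so the asserted limit has constant paths. With probability tending to one, the selected subsamples are distinct.

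First, replace $\omega^0$ by $\omega^1$ at the single point $\tau=t_s$. The class has two bounded members and only (R3) fails for $f$. But $X_n(t_s)-X_n(t_0)$ converges in law to $N(0,2)$.

Second, add instead $\sqrt s\,\omega^1\ind_{E_k}$ at $\tau=t_k$ for $1\le k\le s^3$. Here the $E_k$ are disjoint events of probability $s^{-4}$ determined by $(\omega^2,\omega^3,\dots)$. Each added term has sixth moment $1/s$, and the envelope $H=2+\sqrt s\,\ind_{\cup E_k}$ has $PH^2\le10$. By disjointness, at most $\epsilon^{-2}$ added terms have $L^2(Q)$-norm above $\epsilon(QH^2)^{1/2}$, so the class is Euclidean $(2,2)$. Only (R2) fails for $f$. With probability tending to $e^{-1}$, exactly one selected tree falls in $\bigcup E_k$, and then the path of $X_n$ oscillates by $1+o_P(1)$.
\end{example}

\section{Discussions}\label{sec:disc}

Under the rate $s=o(\sqrt n\,r_1)$, a growing degree is no harder to handle than degree two. The price of the short argument is the triangle inequality over the $\binom s2$ terms in \eqref{eq:decomp}. Under their stronger tail assumptions, \citet{Ritzwoller} and \citet{Minsker2026} reach order $s/n$ up to logarithms. That refinement matters for larger subsamples but is not needed here.

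The counterexamples concern the theorem for generic kernels and do not show that the GCQRF itself behaves badly. On a fixed finite grid of quantile levels, with bounded predictions and $m\to\infty$, Theorem \ref{thm:incomplete}(a) gives the asserted limit under the original assumptions. Whether the projected kernels of GCQRF trees are regular over a whole interval depends on the splitting rule, and we do not settle that question.

\appendix
\section*{Supplement Material}

Throughout, $\varepsilon_i,\varepsilon_j'$ are independent uniform signs, independent of everything else, and $C$ is a constant free of $n$. In Section \ref{sec:A} up to \eqref{eq:block}, and in the proof of \eqref{eq:lin}, it depends only on the Euclidean constants. We use four textbook facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Khintchine's inequality.} For $p\ge2$, $\ \|\sum_i\varepsilon_ix_i\|_{L^p}\le\sqrt p\,(\sum_ix_i^2)^{1/2}$.
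\item \emph{Symmetrization.} Independent processes $Y_j$ satisfy $\E\|\sum_j(Y_j-\E Y_j)\|\le2\E\|\sum_j\varepsilon_jY_j\|$.
\item \emph{Central limit theorem.} If $Y_{n1},\dots,Y_{nn}$ are i.i.d.\ and centered with variance tending to $\sigma^2$, then $n^{-1/2}\sum_jY_{nj}$ converges in law to $N(0,\sigma^2)$ if and only if $\E Y_{n1}^2\ind\{|Y_{n1}|>\epsilon\sqrt n\}\to0$ for all $\epsilon>0$ (Lindeberg--Feller). Also, independent centered variables $Y_j$ satisfy Lyapunov's bound
\[
\big|\E e^{\mathrm i\sum_jY_j}-e^{-\sum_j\E Y_j^2/2}\big|\le\sum_j\E|Y_j|^3 .
\]
\item \emph{Weak convergence} \citep[Sections 1.5 and 1.12]{vdVW}. Convergence $\rsa$ is equivalent to marginal convergence plus asymptotic tightness. It implies convergence of expectations uniformly over functionals with a common bound and Lipschitz constant. A sequence with tight marginals is asymptotically tight if it is asymptotically uniformly equicontinuous in probability for a totally bounded semimetric $\rho$. Its limit then has uniformly $\rho$-continuous paths.
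\end{enumerate}

\section{One Chaining Inequality and Its Consequences}\label{sec:A}

\begin{lemma}\label{lem:chain}
Let $\Phi$ be Euclidean $(A,V)$ for $F$. Fix finitely many points $w_j$, and put $|\phi|_2^2=\sum_j\phi(w_j)^2$ and $\delta=\sup_\Phi|\phi|_2$. Let $\xi=(\xi_j)$ be either a vector of independent signs or an array of products $\varepsilon_i\varepsilon_j'$, with one entry for each point. Then
\[
\E\Big\|\sum_j\xi_j\phi(w_j)\Big\|_\Phi\le C\sqrt{\delta|F|_2}\le C|F|_2 .
\]
\end{lemma}

\begin{proof}
Let $p=\max(2,2V)$. In both cases $\|\langle\xi,x\rangle\|_{L^p}\le p|x|_2$. For products, this follows from two applications of (F1) with Minkowski's inequality in between:
\[
\Big\|\sum_{i,j}\varepsilon_i\varepsilon_j'x_{ij}\Big\|_{L^p}^2
\le p\Big\|\sum_i\Big(\sum_j\varepsilon_j'x_{ij}\Big)^2\Big\|_{L^{p/2}}
\le p^2\sum_{i,j}x_{ij}^2 .
\]
Assume $\delta>0$ and identify functions with their vectors of values. Put $T_0=\{0\}$. For $l\ge1$, let $T_l$ be the centers of a minimal cover of $\Phi$ at radius $2^{-l}\delta$, so that $\#T_l\le A(2^l|F|_2/\delta)^V$. Link each point of $T_l$ to a point of $T_{l-1}$ within distance $3\cdot2^{-l}\delta$. The expected maximum of $N$ absolute values is at most $N^{1/p}$ times their largest $L^p$ norm. Summing over the links bounds $\E\max_{T_l}|\langle\xi,x\rangle|$, for every $l$, by
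\[
\sum_{j\ge1}(\#T_j)^{1/p}\,3p\,2^{-j}\delta\le3pA\sqrt{\delta|F|_2}\sum_{j\ge1}2^{-j/2}.
\]
The supremum over $\Phi$ exceeds the maximum over $T_l$ by at most $2^{-l}\delta|\xi|_2$. Let $l\to\infty$.
\end{proof}

Consider a random measure $\MM\phi=\nu^{-1}\sum_j\eta_j\phi(Y_j)$ with $\eta_j\in\{0,1\}$ and $\E\MM=P$. Suppose the pairs $(\eta_j,Y_j)$ are independent given a $\sigma$-field $\mathcal F$, and write $\bar\MM=\E[\MM\mid\mathcal F]$. Apply (F2) given $\mathcal F$, then Lemma \ref{lem:chain} at the points with $\eta_j=1$, then H\"older's inequality. For $\Phi$ Euclidean for $F$, this gives
\begin{equation}\label{eq:max}
\sqrt\nu\;\E\|\MM-\bar\MM\|_\Phi\le C\Big(\E\sup_\Phi\MM\phi^2\Big)^{1/4}(PF^2)^{1/4}\le C\|F\|_2 .
\end{equation}
One instance is the empirical measure $\PP_\nu$ of $\nu$ independent draws from $P$, for which $\bar\MM=P$. Another is $\MM=\QQ$ under either scheme. There $\nu=m$, $\bar\MM=\UU$, and $\mathcal F$ is the $\sigma$-field $\mathcal D$ generated by all the $W_\beta$.

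Next, put $q=\lfloor n/s\rfloor$. Any $q$ disjoint subsamples give independent vectors $W_\beta$, and $\UU$ is the average of their empirical measure over all choices of such subsamples. By convexity and \eqref{eq:max},
\begin{equation}\label{eq:block}
\E\|\UU-P\|_\Phi\le\E\|\PP_q-P\|_\Phi\le\frac{C\|F\|_2}{\sqrt q},\qquad \Var(\UU\phi)\le\frac{P\phi^2}{q}.
\end{equation}

\begin{lemma}\label{lem:tight}
Let $\{\phi_\tau\}$ be regular at level $\kappa$, where either $\MM=\PP_\nu$ and $\kappa=\nu$, or $\MM=\QQ$ and $\kappa=\min(m,n/s)$. Put $\rho^2(\tau,\tau')=\lim P(\phi_\tau-\phi_{\tau'})^2$. Then $\rho$ is totally bounded and, for all $\delta>0$,
\begin{equation}\label{eq:equi}
\limsup_n\ \sqrt\nu\;\E\sup_{\rho(\tau,\tau')\le\delta}\big|(\MM-\bar\MM)(\phi_\tau-\phi_{\tau'})\big|\le C\sqrt\delta .
\end{equation}
In particular, $\sqrt\nu(\MM-\bar\MM)\phi$ is asymptotically tight.
\end{lemma}

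\begin{proof}
By (R1) with $Q=P$ and by (R3), $\rho$ is a uniform limit of totally bounded semimetrics, so it is totally bounded.

Let $\chi=\ind\{F\le\epsilon\sqrt\kappa\}$. Centers $u,u'$ of covering balls may be clipped to $[-F,F]$, and then
\[
|\phi_\tau\phi_{\tau'}-uu'|\,\chi\le\epsilon\sqrt\kappa\,\big(|\phi_\tau-u|+|\phi_{\tau'}-u'|\big).
\]
So the products $\phi_\tau\phi_{\tau'}\chi$ are Euclidean $(A^2,2V)$ for $2\epsilon\sqrt\kappa F$. By \eqref{eq:max}, together with \eqref{eq:block} when $\MM=\QQ$,
\[
\E\sup_{\tau,\tau'}\big|(\MM-P)\phi_\tau\phi_{\tau'}\big|\le C\epsilon\|F\|_2+2PF^2(1-\chi).
\]
By (R2), and since $\epsilon$ is arbitrary, the left side tends to zero. With (R3) this yields
\[
\E\sup_{\rho(\tau,\tau')\le\delta}\MM(\phi_\tau-\phi_{\tau'})^2\le\delta^2+o(1).
\]
These differences are Euclidean $(A^2,2V)$ for $2F$, so the first inequality in \eqref{eq:max} gives \eqref{eq:equi}. The marginals are tight by \eqref{eq:max}, and (F4) applies.
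\end{proof}

\section{Proof of Theorem \ref{thm:complete}}

\emph{Removing the randomization.} Given the sample, the $W_\beta$ are independent. Apply \eqref{eq:max} with $\MM=\UU$ and $\nu=B\ge\binom n2$ to get
\[
\E\|\UU h-\UU\bar h\|\le C\|H\|_2/n .
\]

\emph{Reducing to two arguments.} Averaging \eqref{eq:decomp} over all ordered $s$-tuples of distinct indices gives
\[
\UU\bar h-\theta-\frac{sr_1}{\sqrt n}L_n=\sum_{a<b}R_{ab},
\]
where $R_{ab}$ is the average of $h_{ab}$ over all assignments of distinct indices to its arguments. For \eqref{eq:lin}, it suffices to show $\E\|R_{ab}\|\le C\|H\|_2/n$.

Choose disjoint sets $J_1,J_2\subset\{s+1,\dots,n\}$, each of size $k=\lfloor n/4\rfloor$, and put
\[
T=\frac1{k^2}\sum_{i\in J_1}\sum_{j\in J_2}h_{ab}(Z_i,Z_j,Z_{b+1},\dots,Z_s).
\]
The average of $T$ over all permutations of the sample is $R_{ab}$. Hence $\E\|R_{ab}\|\le\E\|T\|$.

\emph{Symmetrizing.} Take an independent copy $(Z_i')$ of the sample and an independent $\omega$. Define
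\begin{align*}
w(x,y)&=(Z_1',\dots,Z_{a-1}',\,x,\,Z_{a+1}',\dots,Z_{b-1}',\,y,\,Z_{b+1},\dots,Z_s,\,\omega),\\
\Delta_{ij}&=h(w(Z_i,Z_j))-h(w(Z_i',Z_j))-h(w(Z_i,Z_j'))+h(w(Z_i',Z_j')).
\end{align*}
By the definition of $h_{ab}$, we have $T=k^{-2}\,\E[\sum_{i,j}\Delta_{ij}\mid Z_1,\dots,Z_n]$.

For $i\in J_1$, exchanging $Z_i$ with $Z_i'$ preserves the joint law. It changes the sign of row $i$ of $(\Delta_{ij})$ and leaves the other rows unchanged. The same holds for the columns. Thus $(\Delta_{ij})$ has the law of $(\varepsilon_i\varepsilon_j'\Delta_{ij})$. The four terms of $\Delta_{ij}$ give four signed sums whose norms have a common law. By Jensen's inequality and Lemma \ref{lem:chain},
\[
\E\|T\|\le\frac4{k^2}\,\E\Big\|\sum_{i,j}\varepsilon_i\varepsilon_j'\,h(w(Z_i,Z_j))\Big\|
\le\frac C{k^2}\,\E\Big(\sum_{i,j}H(w(Z_i,Z_j))^2\Big)^{1/2}\le\frac{C\|H\|_2}{k},
\]
because each $w(Z_i,Z_j)$ has law $P$. Since $k\ge n/8$, this proves \eqref{eq:lin}.

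\emph{Conclusion.} Assumption \ref{as:euc} gives $s^2/n=o(sr_1/\sqrt n)$, so the rest of (a) follows from Slutsky's lemma. In (b), the marginals of $L_n$ converge by (R2), (F3) and the Cram\'er--Wold device. Lemma \ref{lem:tight} with $\MM=\PP_n$ and (F4) give tightness and continuity. \qed

\section{Proof of Theorem \ref{thm:incomplete}}

Put $S_n=\sqrt m(\QQ-\UU)f$ and
\[
\widetilde X_n=\sqrt{\alpha_n}\,L_n+\sqrt{1-\alpha_n}\,S_n .
\]
Since $\QQ(h-\theta)=(\UU h-\theta)+r_hS_n/\sqrt m$ and $v_n\ge sr_1/\sqrt n$, the bound \eqref{eq:lin} gives $\|(\QQ1)X_n-\widetilde X_n\|\to0$ in probability. Also, $\QQ1$ has mean one and variance at most $1/m$. We may therefore replace $X_n$ by $\widetilde X_n$ in both parts.

\emph{Part (a).} Fix real numbers $c_1,\dots,c_d$. Write $\ell(x)=\sum_lc_lx(\tau_l)$ and $\psi=\sqrt{1-\alpha_n}\,\ell(f)$, so that $P\psi=0$ and $P\psi^4=O(1)$. Given $\mathcal D$, the variable
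\[
\sqrt{1-\alpha_n}\,\ell(S_n)=\sqrt m(\QQ-\UU)\psi
\]
is a sum of independent centered terms. Their third absolute moments add up to at most $8\,\UU|\psi|^3/\sqrt m$, whose mean tends to zero. Their variances add up to
\[
\UU\psi^2-(\UU\psi)^2\quad\text{(multinomial)},\qquad \UU\psi^2-\frac mB\,\UU\psi^2\quad\text{(Bernoulli)}.
\]
Both expressions equal $P\psi^2+o(1)$ in $L^1$. Indeed, \eqref{eq:block} gives $\Var(\UU\psi^2)\to0$ and $\E(\UU\psi)^2\to0$, while
\[
\frac mB\,P\psi^2\le C(1-\alpha_n)\frac mB\le\frac{Cnr_h^2}{Bs^2r_1^2}\le\frac C{nr_1^2}\to0 .
\]
Lyapunov's bound in (F3) now gives
\begin{equation}\label{eq:cond}
\E\big[e^{\mathrm i\sqrt{1-\alpha_n}\,\ell(S_n)}\mid\mathcal D\big]-e^{-P\psi^2/2}\to0\quad\text{in }L^1 .
\end{equation}
Since $L_n$ is $\mathcal D$-measurable,
\begin{equation}\label{eq:factor}
\E e^{\mathrm i\ell(\widetilde X_n)}=e^{-(1-\alpha_n)P\ell(f)^2/2}\;\E e^{\mathrm i\sqrt{\alpha_n}\,\ell(L_n)}+o(1).
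\end{equation}
All these estimates are uniform in $\tau_1,\dots,\tau_d$.

The first factor in \eqref{eq:factor} tends to $\E e^{\mathrm i\sqrt{1-\alpha}\,\ell(\GG_h)}$, which is nonzero. Hence the marginals of $\widetilde X_n$ converge to those of $\GG$ if and only if the marginals of $\sqrt{\alpha_n}L_n$ converge to those of $\sqrt\alpha\,\GG_1$. If $\alpha=0$, the latter holds because $\Var L_n(\tau)\le1$. If $\alpha>0$, it is equivalent to \eqref{eq:lindeberg} by (F3) and the Cram\'er--Wold device. Here \eqref{eq:lindeberg} passes to $\max_l|g_{\tau_l}|$, and hence to $\ell(g)$.

\emph{Part (b).} The process $\sqrt{1-\alpha_n}\,S_n$ is asymptotically tight. If $f$ is regular, this follows from Lemma \ref{lem:tight}. If $ms^2r_1^2/n\to\infty$, then \eqref{eq:max} gives
\[
\E\big\|\sqrt{1-\alpha_n}\,S_n\big\|=\frac1{v_n}\E\big\|(\QQ-\UU)h-(\QQ1-1)\theta\big\|\le\frac{C\|H\|_2}{\sqrt m\,v_n}\to0 .
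\]
Sums and differences of asymptotically tight sequences are asymptotically tight. So $\widetilde X_n$ is asymptotically tight exactly when $\sqrt{\alpha_n}L_n$ is. Part (a) established the same equivalence for marginal convergence, and (F4) combines the two. The last claim follows from Theorem \ref{thm:complete}(b). \qed

\medskip
When $m/B\to0$, the proof of \eqref{eq:cond} applies to $\psi=\ell(f)$ as well. The marginals of $S_n$ are then asymptotically those of $\GG_h$ and asymptotically independent of $\mathcal D$. This is the independence stated in Corollary 1 of \citet{ZP}.

\section{Proof of Corollary \ref{cor:bounded}}

Suppose (ii) holds. If $\alpha=1$, then $ms^2r_1^2/n=r_h^2\alpha_n/(1-\alpha_n)\to\infty$. If the convergence to $\sigma_h$ is uniform, then $f$ is regular at every level tending to infinity. To see this, normalize $Q$ to a probability measure, cover $\{h_\tau\}$ at radius $\epsilon K$, and approximate $\theta_\tau\in[-K,K]$ within $\epsilon K$ by one of at most $2/\epsilon$ numbers. This shows that $f$ is Euclidean $(2A,V+1)$ for the bounded envelope $2K/r_h$. In either case, Theorem \ref{thm:incomplete}(b) shows that $X_n\rsa\GG$ is equivalent to (i).

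Next we show that $X_n\rsa\GG$ forces (ii). Let $\alpha<1$ and $\ell(x)=x(\tau)\pm x(\tau')$. By (F4),
\[
\E e^{\mathrm i\ell(\widetilde X_n)}\to\E e^{\mathrm i\ell(\GG)}\quad\text{uniformly in }\tau,\tau' .
\]
Since $P|g_\tau|^3\le2K/r_1=o(\sqrt n)$, Lyapunov's bound and Assumption \ref{as:cov} give
\[
\E e^{\mathrm i\sqrt{\alpha_n}\,\ell(L_n)}\to\E e^{\mathrm i\sqrt\alpha\,\ell(\GG_1)}\quad\text{uniformly in }\tau,\tau' .
\]
Both limits lie in $[e^{-2},1]$. By \eqref{eq:factor}, $P(f_\tau\pm f_{\tau'})^2$ converges uniformly, and hence so does $Pf_\tau f_{\tau'}$.

Finally, suppose the convergence to $\sigma_h$ is uniform and $\liminf sr_1^2>0$. Lemma \ref{lem:tight} applies to $\sqrt q\,\PP_qf$. The first inequality in \eqref{eq:block}, applied to increments, transfers \eqref{eq:equi} to $\sqrt q\,\UU f$. Its marginal variances are at most one, so it is asymptotically tight. By \eqref{eq:lin},
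\[
L_n=b_n\sqrt q\,\UU f+o_P(1)\ \text{ uniformly in }\tau,\qquad b_n^2=\frac{nr_h^2}{qs^2r_1^2}\le\frac{2K^2}{sr_1^2}=O(1).
\]
Thus $L_n$ is asymptotically tight. Its marginals converge because \eqref{eq:lindeberg} holds for bounded kernels. So $L_n\rsa\GG_1$, which gives (i). \qed

\end{document}
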